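\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ep}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\FP}{\mathsf{FP}}
\newcommand{\PC}{\textsc{Pure-Circuit}}
\newcommand{\fin}{f^{\mathrm{in}}}
\newcommand{\fout}{f^{\mathrm{out}}}

\title{\textbf{Two Observations per Buyer Can Force\\ Market Equilibrium to Be PPAD-Hard}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}\setlength{\parskip}{.1in}\setlength{\parindent}{0in}

\noindent This paper asks whether the intractability of market equilibrium can be seen in data. Echenique, Golovin and Wierman showed that for a single consumer it cannot: whatever choices are rational are also explained by a utility function that is easy to maximize. Cheung, Cole and Rastogi, in their work on tatonnement, noted that nothing of this kind was known for markets.

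We show that markets behave differently. We construct rationalizable records of individual purchases such that, in \emph{every} Fisher market that explains the record, finding an equilibrium for new supplies, to inverse polynomial accuracy, is PPAD-hard. Either of the following suffices:
\begin{itemize}
\item two observations of each buyer, at prices that may differ from buyer to buyer;
\item ten observations of the whole market, at prices common to all buyers.
\end{itemize}
The only assumption on the utilities is local nonsatiation. Consequently, unless $\PPAD\subseteq\FP/\mathrm{poly}$, these records have no explanation in which demands are efficiently computable and some efficient price adjustment process reaches this accuracy in polynomially many steps for all supplies.

Two observations are the fewest possible, as one observation per buyer can always be explained by a Cobb-Douglas market. Also, any fixed number of rationalizable market-wide observations has an explanation whose equilibria can be approximated to any fixed accuracy in polynomial time.
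\end{abstract}

\section{Introduction}\label{sec:intro}

This paper takes up a question that Cheung, Cole and Rastogi~\cite{CCR12} left aside in their study of tatonnement: can all rational market data be explained by markets whose equilibria are easy to find?

The question arises from the attempt to understand how markets come to be near equilibrium. Simple price update rules converge quickly when the goods are substitutes with bounded elasticities~\cite{CF08}, for certain mixtures of substitutes and complements~\cite{CCR12}, and for large classes of homothetic utilities~\cite{CCD13,CC18,GZG23}. Some restriction is needed. No price adjustment mechanism is fast in all markets~\cite{PY10}, and computing an equilibrium is PPAD-hard even for Fisher markets with separable piecewise linear utilities~\cite{CT09,VY11,DFHM24}.

Echenique, Golovin and Wierman~\cite{EGW11} raised an objection to hardness results of this type. A reduction chooses the utility functions, but nobody observes a utility function. One observes purchases, and a utility function is a device for explaining them. If the purchases generated by a hard instance can always be explained by an easy one, then an economist loses nothing by assuming that the world is tractable. They proved that this is so for a single consumer.

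There is reason to expect the same of markets. Brown and Shannon~\cite{BS00} proved that finite data can never refute the local stability of the observed equilibria under tatonnement. Moreover, a few observations say very little about a buyer, so there is great freedom in choosing an explanation. If that freedom always sufficed, then the restrictions in the convergence theorems would be a matter of modeling convenience, at least in principle.

We show that it does not suffice, even when each buyer has been seen only twice.

\subsection{The Market Problems}

{\bf The Fisher Market}~ There are $n$ divisible goods, with supplies $w_j>0$, and $m$ buyers. Buyer $\ell$ has a budget $b_\ell>0$ and a utility function $u_\ell:\mathbb{R}^n_+\to\mathbb{R}$. We assume throughout that utilities are \emph{locally nonsatiated}: every neighborhood of a bundle contains a strictly better bundle. An \emph{equilibrium} consists of prices $p\ge0$ and bundles $x_\ell$ such that each $x_\ell$ is a best bundle costing at most $b_\ell$, no good is oversold, and every good with a positive price is sold out.

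\smallskip\noindent
{\bf Records}~ An \emph{observation} of a buyer is a pair $(r,y)$, where $r$ is a strictly positive price vector and $y\ne0$ is the bundle she bought at those prices. A \emph{record} gives a finite list of observations for each buyer. A profile $u$ of utility functions is a \emph{rationalization} of the record if, for each observation $(r,y)$ of each buyer $\ell$, the bundle $y$ maximizes $u_\ell$ on $\{x: r\cdot x\le r\cdot y\}$. A record that has a rationalization is \emph{rationalizable}.

In general different buyers may have been observed at different prices, as happens when they shop at different times. In a \emph{$T$-day record} there are $T$ price vectors $r^1,\dots,r^T$, and each buyer $\ell$ has exactly one observation $(r^t,y^t_\ell)$ for each day $t$. In any rationalization, day $t$ is then an equilibrium for the budgets $r^t\cdot y^t_\ell$ and the supplies $\sum_\ell y^t_\ell$.

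\smallskip\noindent
{\bf The Question}~ Equilibria that appear in the record need no computing. What matters is whether the explanation can be used in a new situation, just as the utility function in~\cite{EGW11} has to be easy to maximize for new budgets. So we ask: does every rationalizable record have a rationalization $u$ for which an approximate equilibrium of $(u,b,w)$ can be found efficiently, given $b$ and $w$?

\subsection{Our Contribution}

We give a negative answer, assuming that PPAD does not have polynomial size circuits. For each $N$ we construct one record and one budget vector. Every instance of size $N$ of a PPAD-complete problem is encoded in a supply vector, and a solution can be read off from the prices of any approximate equilibrium of any rationalization. The accuracy required is inverse polynomial in $N$. The record comes in two versions.
\begin{enumerate}
\item Each buyer is observed twice. This is optimal, since records with one observation per buyer have tractable rationalizations.
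\item The whole market is observed on ten days. Here the accuracy cannot be made constant: we give a polynomial time approximation scheme for any fixed number of days.
\end{enumerate}
The record does not depend on the instance, so it does not help to spend unlimited effort on choosing the rationalization. Nor does it help to choose a different rationalization for each supply vector. The records are specially constructed, and we make no claim about typical data.

The difficulty is that we do not get to choose the buyers. An observation constrains a buyer only when she can afford the observed bundle, and then only by one linear inequality. A buyer who can afford neither of her two bundles may spend her money on anything at all. The proof has two parts, which deal with this in different ways.

The first part builds logic gates from buyers whose demands are known only roughly. Each of them needs a fixed total quantity of a cheap good and a dear good. When the cheap good goes up in price she must buy more of it, which is the familiar Giffen effect. The record bounds this response from one side, and from the other side only at a single threshold. We combine such buyers so that the signal leaving a gate exceeds the uncertainty at its input by a factor of $47/45$. This small gain is enough.

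The second part shows that the record really confines each buyer to her two goods. We arrange that the total supply barely exceeds the total quantity that the buyers are known to need. This leaves almost no room for stray purchases, and it lets ten price vectors distinguish among arbitrarily many goods.

\subsection{Roadmap}

Section~\ref{sec:prelim} defines approximate equilibria and isolates what a record implies about them. The results are stated in Section~\ref{sec:results}. Sections~\ref{sec:pair} and~\ref{sec:records} contain the two parts of the hardness proof, and Section~\ref{sec:easy} proves the positive results.

\section{Preliminaries}\label{sec:prelim}

{\bf Notation}~ We write $|x|=\sum_j x_j$ for $x\ge 0$, and $x(S)=\sum_{j\in S}x_j$. The all-ones vector is $\one$, the $j$th unit vector is $\e_j$, and $M=\sum_\ell b_\ell$ is the total budget.

\smallskip

We relax every equilibrium condition, which can only strengthen a hardness result.

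\begin{definition}\label{def:eq}
For $0\le\ep<1$, prices $p\ge0$ and bundles $x_\ell$ form an \emph{$\ep$-equilibrium} of $(u,b,w)$ if
\begin{enumerate}
\item[(E1)] $p\cdot x_\ell\le(1+\ep)b_\ell$ for every $\ell$;
\item[(E2)] $u_\ell(x_\ell)\ge u_\ell(y)$ whenever $p\cdot y\le(1-\ep)b_\ell$;
\item[(E3)] $\sum_\ell x_{\ell j}\le(1+\ep)w_j$ for every $j$, and $\sum_\ell x_{\ell j}\ge(1-\ep)w_j$ if $p_j>0$.
\end{enumerate}
\end{definition}

The next notion does not mention utilities.

\begin{definition}\label{def:forecast}
Given a record, budgets $b$ and supplies $w$, prices $p\ge0$ and bundles $x_\ell$ form an \emph{$\ep$-forecast} if
\begin{enumerate}
\item[(F1)] $\sum_\ell x_\ell=w$, and $p\cdot x_\ell\le b_\ell$ for every $\ell$;
\item[(F2)] for each observation $(r,y)$ of buyer $\ell$, if $p\cdot y\le(1-\ep)b_\ell$ then $r\cdot x_\ell\ge(1-\ep)\,r\cdot y$.
\end{enumerate}
When $p\cdot y\le(1-\ep)b_\ell$ we say that buyer $\ell$ \emph{affords} $y$.
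\end{definition}

\begin{lemma}\label{lem:forecast}
Let $\ep<1/3$. If $(p,x)$ is an $\ep$-equilibrium for some rationalization of a record, then $p'=\frac{1-\ep}{1+\ep}\,p$ is the price vector of a $3\ep$-forecast.
\end{lemma}

\begin{proof}
For each good that is oversold or has a positive price, scale all holdings by a common factor so that they sum to $w_j$. This factor lies in $[\frac1{1+\ep},\frac1{1-\ep}]$. Give what is left of the free goods to any buyer. The resulting bundles satisfy $x'_\ell\ge x_\ell/(1+\ep)$ and $p'\cdot x'_\ell\le b_\ell$.

Let $(r,y)$ be an observation with $p'\cdot y\le(1-3\ep)b_\ell$. As $(1-3\ep)(1+\ep)\le(1-\ep)^2$, we have $p\cdot y\le(1-\ep)b_\ell$, and so $u_\ell(x_\ell)\ge u_\ell(y)$. If $r\cdot x_\ell<r\cdot y$, then some bundle near $x_\ell$ would be better than $y$ and cheaper at the prices $r$, which is impossible. Hence $r\cdot x'_\ell\ge r\cdot y/(1+\ep)\ge(1-3\ep)\,r\cdot y$.
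\end{proof}

We use two known results.

\smallskip\noindent
{\bf Afriat's Theorem}~\cite{Afriat67,Varian82}~ A list of observations $(r^t,y^t)$ is rationalizable if and only if there is no cyclic sequence $t_1,\dots,t_k,t_{k+1}=t_1$ with $r^{t_i}\cdot y^{t_{i+1}}\le r^{t_i}\cdot y^{t_i}$ for all $i$ and at least one inequality strict. In that case it is rationalized by a function
\begin{equation}\label{eq:afriat}
u(x)=\min_t\,\{\alpha_t+\lambda_t\, r^t\cdot x\},\qquad \lambda_t>0,
\end{equation}
whose coefficients can be found by linear programming. These functions are continuous, concave and strictly increasing, so a market made up of them has an equilibrium for all $b$ and $w$~\cite{AD54}.

\smallskip\noindent
{\bf The \PC\ Problem}~\cite{DFHM22}~ An instance has a set of variables and a set of gates, with each variable the output of exactly one gate. A solution gives each variable a value in $\{0,1,\bot\}$ so as to satisfy every gate. The values $0$ and $1$ are called \emph{pure}. There are two kinds of gate.
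\begin{itemize}
\item A NOR gate has two inputs and one output. If both inputs are $0$ the output must be $1$. If some input is $1$ the output must be $0$.
\item A PURIFY gate has one input and two outputs. At least one output must be pure. If the input is pure, both outputs must equal it.
\end{itemize}
Finding a solution is PPAD-complete~\cite[Theorem 2.1]{DFHM22}.

\section{Our Results}\label{sec:results}

\subsection{Records with No Tractable Rationalization}

\begin{theorem}\label{th:main}
Given $N$, one can compute in time polynomial in $N$ a budget vector $b$, an accuracy $\ep_N=1/\mathrm{poly}(N)$, and the following two rationalizable records on the same $O(N^2)$ goods and buyers.
\begin{enumerate}
\item[(a)] A record with two observations per buyer. In each of them buyer $\ell$ spends exactly $b_\ell$ and buys at most two goods.
\item[(b)] A ten-day record in which all prices lie in $[1,4]$.
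\end{enumerate}
Any \PC\ instance with at most $N$ variables can be mapped in polynomial time to a supply vector $w$ with the following property. For either record and every rationalization $u$ of it, a solution of the instance can be computed in polynomial time from the prices of any $\ep_N$-equilibrium of $(u,b,w)$. Neither map depends on $u$.
\end{theorem}

The utilities need not be concave, continuous or computable. Let $W_N$ denote the set of supply vectors that the theorem produces.

\begin{corollary}\label{cor:main}
Fix either family of records from Theorem~\ref{th:main}.
\begin{enumerate}
\item[(a)] Suppose that a polynomial time algorithm, given the record and $w\in W_N$, outputs $\ep_N$-equilibrium prices for some rationalization, which may depend on $w$. Then $\PPAD=\FP$.
\item[(b)] Suppose that each record has a rationalization whose $\ep_N$-equilibrium prices can be computed from $w\in W_N$ by a circuit of size polynomial in $N$. Then $\PPAD\subseteq\FP/\mathrm{poly}$.
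\item[(c)] Suppose that each record has a rationalization and a price adjustment process such that the initial state, the demands and the updates are computed by circuits of size polynomial in $N$, and such that for every $w\in W_N$ the process visits $\ep_N$-equilibrium prices within polynomially many updates. Then $\PPAD\subseteq\FP/\mathrm{poly}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a) and (b), compose the algorithm or circuit with the two maps of Theorem~\ref{th:main}. For (c), simulate the process, decode every price vector it visits, and output an assignment that satisfies all the gates.
\end{proof}

Part (c) places no other restriction on the process. It may be centralized or asynchronous, it may have memory, and it may use warehouse stocks as in the ongoing markets of~\cite{CF08,CCR12}.

\smallskip\noindent
{\bf Comment.} A Fisher market is the exchange economy in which trader $\ell$ owns the fraction $b_\ell/M$ of every good. Thus the same records have no tractable explanation as exchange economies, with the endowments as the input.

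\subsection{Records with Tractable Rationalizations}

The next two results show that neither the second observation in Theorem~\ref{th:main}(a), nor the small accuracy in Theorem~\ref{th:main}(b), can be dispensed with.

\begin{theorem}\label{th:one}
A record with one observation per buyer has a rationalization for which an exact equilibrium can be computed in polynomial time for all $b$ and $w$.
\end{theorem}

\begin{theorem}\label{th:ptas}
A rationalizable $T$-day record has a rationalization, computable in polynomial time, with the following property. For all $b$, $w$ and $0<\ep<1$, an $\ep$-equilibrium can be computed in time
$$2^{(3T/\ep)^T}\,\bigl(B+\log(1/\ep)\bigr)^{O(T)},$$
where $B$ is the bit length of the record, $b$ and $w$.
\end{theorem}

Theorem~\ref{th:one} is elementary and is included to locate the threshold. By Theorems~\ref{th:main} and~\ref{th:ptas}, ten-day records can be explained by markets with a polynomial time approximation scheme, but not in general by markets with a fully polynomial one, unless $\PPAD\subseteq\FP/\mathrm{poly}$. We do not know whether records of two to nine days can force hardness. We also leave open the case of constant accuracy with an unbounded number of days.

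\subsection{Comparison to Prior Work}

The question is due to Echenique, Golovin and Wierman~\cite{EGW11}, and its status for markets was pointed out in~\cite{CCR12}. The closest result that we know of is by Barman, Bhaskar, Echenique and Wierman~\cite{BBEW13}. They show that observed play can force a bimatrix game to have high rank. Rank is a structural measure, and their result does not assert computational hardness.

Brown and Matzkin~\cite{BM96} showed that equilibrium has testable implications when individual purchases are not observed. Deciding whether such data are rationalizable is NP-complete~\cite{CDD11}, and Brown and Kannan~\cite{BK06} give algorithms for this test and for computing counterfactual equilibria. That difficulty comes from having to guess the individual purchases. In our records they are given, a rationalization is easy to find, and the counterfactual equilibrium is known to exist. K\"ubler, Malhotra and Polemarchakis~\cite{KMP21} study what can be inferred as the number of observations grows. Theorem~\ref{th:main} concerns the opposite regime, in which preferences remain largely undetermined. It is consistent with~\cite{BS00}, which concerns the neighborhoods of the observed equilibria.

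The hardness results in~\cite{CDDT09,CT09,VY11,CPY17,DFHM24} all specify the utilities, and we borrow several ideas from that literature. Using extra buyers to hold the prices in a narrow range goes back to the price-regulating markets of Chen, Dai, Du and Teng~\cite{CDDT09}. Using an upward sloping demand as an amplifier is the idea behind the theorem of Chen, Paparas and Yannakakis on non-monotone markets~\cite{CPY17}. Our intermediate problem resembles the unit demand markets of Hylland and Zeckhauser~\cite{HZ79}, which were shown to be hard in~\cite{CCPY22}, and our networks resemble the threshold games of~\cite{PP21}. What is new is that the gadgets must work for all utilities consistent with two observations. The proof of Theorem~\ref{th:ptas} is a grid search, in the spirit of~\cite{DPS02}.

\section{The Analysis for Pair Markets}\label{sec:pair}

In the markets that we eventually construct, every price is very close to $1$. This section studies the small differences between the prices, suitably magnified, which we call \emph{premiums}.

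A \emph{pair market} has a set $J$ of goods, with supplies $w_j$, and a set of \emph{pair buyers}. A pair buyer has two distinct goods, her \emph{staple} $a$ and her \emph{upgrade} $c$. She also has a \emph{mass} $q>0$, an \emph{allowance} $\beta>0$ and a \emph{share} $\theta\in(0,1]$. Informally, she needs $q$ units in total, she can pay an average premium of $\beta$, and she insists on taking a fraction $\theta$ as the upgrade if she can pay for it. If she cannot pay even for the staple, we know nothing about her.

\begin{definition}\label{def:sol}
Given premiums $\pi\in\mathbb{R}^J_+$, call a pair buyer \emph{solvent} if $\pi_a\le\beta$, and let $I$ be the total mass of the insolvent buyers. Let each solvent buyer take some $t\in[0,q]$ units of her upgrade and $q-t$ units of her staple. Let $z_j$ be $w_j$ minus the amount of good $j$ that the solvent buyers take. This is a \emph{$\xi$-solution} if
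\begin{enumerate}
\item[(S1)] each solvent buyer has $\pi_a(q-t)+\pi_c t\le\beta q+\xi$;
\item[(S2)] each solvent buyer with $(1-\theta)\pi_a+\theta\pi_c\le\beta$ has $t\ge\theta q-\xi$;
\item[(S3)] $z_j\ge-\xi$ for all $j$, and $\sum_{j:\,\pi_j>\xi}\max\{z_j,0\}\le4I+\xi$.
\end{enumerate}
\end{definition}

Condition (S3) says that goods with a noticeable premium are sold out, apart from an amount for which the insolvent buyers are responsible. The \emph{pair graph} has vertex set $J$, and an edge $\{a,c\}$ whenever some buyer has staple $a$ and upgrade $c$. It has no parallel edges. The goal of this section is the following lemma.

\begin{lemma}\label{lem:pair}
There is an absolute constant $\xi>0$ for which the following holds. Given $N$, one can construct in polynomial time $O(N^2)$ goods and pair buyers such that
\begin{enumerate}
\item[(a)] the masses and allowances lie between positive absolute constants;
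\item[(b)] the pair graph is bipartite, with maximum degree at most $4$;
\item[(c)] each good has a rank $\rho_j\in\{1,2,3\}$, and $\rho_c=\rho_a+1$ for every buyer.
\end{enumerate}
Any \PC\ instance with at most $N$ variables can be mapped in polynomial time to supplies between $1$ and $O(N^2)$, so that a solution of the instance can be computed in polynomial time from the premiums of any $\xi$-solution.
\end{lemma}

\subsection{The Pair Market of a Network}

A \emph{network} is a directed graph without loops in which each node has (in-degree, out-degree) equal to $(1,1)$, $(2,1)$ or $(1,2)$. Each arc $e$ has a weight $g_e\in[\frac1{32},2]$. The \emph{load} $L_v$ of node $v$ is the total weight of the arcs leaving it, and we require that $L_v\le2$. We write $d_v$ for the in-degree of $v$. Each node also has a \emph{threshold} $s_v\in[-3,3]$.

Let $K$ be a large integer constant, to be fixed later, and let $\xi=1/K^2$. In this subsection the constants in $O(\cdot)$ depend on neither $K$ nor the network.

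For each node $v$ there is a \emph{ground good} $\bar v$ of rank $1$ and a \emph{node good} $v$ of rank $2$. For each arc $e$ there is an \emph{arc good} $e$ of rank $3$. There are two buyers for each node $v$, and three for each arc $e=(v,v')$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccccc}
buyer & staple & upgrade & mass & allowance & share\\ \hline
cap of $v$ & $\bar v$ & $v$ & $K^4$ & $1$ & $1$\\
damper of $v$ & $\bar v$ & $v$ & $L_v/8$ & $1/8$ & $1$\\
first pump of $e$ & $v$ & $e$ & $\frac{11}{12}Kg_e$ & $1+1/K$ & $1/K$\\
second pump of $e$ & $v$ & $e$ & $\frac{1}{12}Kg_e$ & $1+1/K$ & $3/(4K)$\\
relay of $e$ & $v'$ & $e$ & $K^2$ & $K$ & $1$
\end{tabular}
\end{center}

Let $Q$ be the total mass of all the buyers. The supplies are
$$w_{\bar v}=5Q+1,\qquad w_e=K^2-1,\qquad w_v=K^4+KL_v+d_v+s_v.$$
The thresholds appear only in the supplies. Properties (a)--(c) of Lemma~\ref{lem:pair} hold, with the node goods forming one side of the pair graph.

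When the premium of $v$ is low, the pumps of $e=(v,v')$ move from good $v$ to good $e$. This displaces the relay from $e$ to $v'$, which tends to raise the premium of $v'$. The cap keeps the premium of $v$ from going much above $1$. The damper offsets part of the pumps' effect on $v$ itself.

Fix a $\xi$-solution. We first show that the buyers about whom we know nothing do not occur.

\begin{lemma}\label{lem:solvent}
If $K$ is large enough, then $\pi_v\le1+1/K$ for every node $v$, and every buyer is solvent. Consequently $|z_j|\le\xi$ whenever $\pi_j>\xi$.
\end{lemma}

\begin{proof}
A ground good has $z_{\bar v}\ge4Q+1>4I+\xi$, so $\pi_{\bar v}\le\xi$ by (S3). Hence the caps and dampers are solvent.

Let $S$ be the set of nodes with $\pi_v>1+1/K$. Every insolvent buyer has her staple in $S$. The buyers with staple $v$ have total mass $KL_v+d_vK^2\le3K^2$, so $I\le3K^2|S|$.

Let $v\in S$. By (S1), the cap of $v$ takes at most $(K^4+\xi)/(1+1/K)\le K^4-K^3/2$ units of $v$. The other solvent buyers take at most $3K^2+1$ units. As $w_v\ge K^4-3$, we get $z_v\ge K^3/4$. Now (S3) gives $K^3|S|/4\le12K^2|S|+\xi$, so $S$ is empty and $I=0$.
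\end{proof}

Say that node $v$ is \emph{on} if $\pi_v\le\xi$, and \emph{off} if $\pi_v>1$. The \emph{flow} $f_e$ is the amount of good $e$ taken by the two pumps of $e$. Let $\fin_v$ and $\fout_v$ be the total flows on the arcs entering and leaving $v$.

\begin{lemma}\label{lem:flow}
Let $e=(v,v')$, and let $K$ be large enough.
\begin{enumerate}
\item[(a)] $0\le f_e\le(1-\pi_v)g_e+O(1/K)$.
\item[(b)] If $\pi_v\le\frac14$, then $f_e\ge\frac1{16}g_e-O(1/K)$.
\item[(c)] If $v$ is on, then $f_e\ge\frac{47}{48}g_e-O(1/K)$.
\item[(d)] The relay of $e$ takes $1+f_e$ units of $v'$, up to an error of at most $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\pi_e\le K$, then by (S2) the relay takes at least $K^2-\xi>w_e+\xi$ units of $e$, contrary to (S3). So $\pi_e>K$ and $|z_e|\le\xi$. The relay therefore takes $K^2-1-f_e$ units of $e$, up to $\xi$, which gives (d).

Adding (S1) for the two pumps gives
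$$(\pi_e-\pi_v)f_e\le(1+1/K-\pi_v)Kg_e+2\xi .$$
As $\pi_e-\pi_v\ge K-2$, this proves (a).

In particular $f_e\le3$, so the relay takes at least $K^2-5$ units of $e$. By (S1) for the relay, $\pi_e\le(K^3+\xi)/(K^2-5)\le K+\frac12$.

If $\pi_v\le\frac14$, then (S2) applies to the second pump, because $\frac14+\frac3{4K}(K+\frac12)\le1+\frac1K$. She takes at least $\frac1{16}g_e-\xi$ units of $e$, which proves (b). If $v$ is on, then (S2) also applies to the first pump, because $\xi+\frac1K(K+\frac12)\le1+\frac1K$. She takes at least $\frac{11}{12}g_e-\xi$ units. Since $\frac{11}{12}+\frac1{16}=\frac{47}{48}$, this proves (c).
\end{proof}

\begin{lemma}\label{lem:node}
If $v$ is not off, then $\fin_v\le s_v+\frac78L_v+O(1/K)$. If $v$ is not on, then $\fin_v\ge s_v-\frac1{16}L_v-O(1/K)$.
\end{lemma}

\begin{proof}
Let the damper take $h$ units of $v$, and let the cap take $K^4-\gamma$ units, where $\gamma\ge0$. The pumps with staple $v$ take $KL_v-\fout_v$ units. By Lemma~\ref{lem:flow}(d), the relays with staple $v$ take $d_v+\fin_v$ units, up to $2\xi$. Comparing with $w_v$ gives
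\begin{equation}\label{eq:balance}
\fin_v-s_v=(\fout_v-h)+\gamma-z_v\pm2\xi .
\end{equation}
We claim that, whatever the premium of $v$,
\begin{equation}\label{eq:band}
-\tfrac1{16}L_v-O(1/K)\ \le\ \fout_v-h\ \le\ \tfrac78L_v+O(1/K).
\end{equation}

\smallskip\noindent
{\bf Upper bound.} If $\pi_v\le\frac18$, then $h\ge\frac18L_v-\xi$ by (S2), while $\fout_v\le L_v+O(1/K)$. If $\pi_v>\frac18$, then $\fout_v\le\frac78L_v+O(1/K)$ by Lemma~\ref{lem:flow}(a), while $h\ge0$.

\smallskip\noindent
{\bf Lower bound.} If $\pi_v\le\frac14$, then $\fout_v\ge\frac1{16}L_v-O(1/K)$ by Lemma~\ref{lem:flow}(b), while $h\le\frac18L_v$. If $\pi_v>\frac14$, then $h\le\frac1{16}L_v+4\xi$ by (S1), while $\fout_v\ge0$.

\smallskip
If $v$ is not off, then $\gamma\le\xi$ by (S2) for the cap, and $z_v\ge-\xi$. If $v$ is not on, then $z_v\le\xi$ by Lemma~\ref{lem:solvent}, and $\gamma\ge0$. In each case \eqref{eq:balance} and \eqref{eq:band} give the stated bound.
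\end{proof}

We now fix $K$ so that every $O(1/K)$ term in Lemmas~\ref{lem:flow} and~\ref{lem:node} is at most $\eta=10^{-4}$. Call the interval $[s_v-\frac1{16}L_v,\ s_v+\frac78L_v]$ the \emph{window} of $v$. The node is on if its inflow is more than $\eta$ below the window, and off if its inflow is more than $\eta$ above the window. The threshold lets us place the window as we please.

\smallskip\noindent
{\bf Comment.} The window has length $\frac{45}{48}L_v$, whereas switching $v$ from off to on changes its outflow by at least about $\frac{47}{48}L_v$. So a node can drive a slightly larger load than its own. The damper and the second pump are there to create this gap.

\subsection{Programming the Network}

Give a node the value $1$ if it is on, $0$ if it is off, and $\bot$ otherwise.

\smallskip\noindent
{\bf NOR nodes}~ Suppose that all the arcs entering $v$ have the same weight $g$, and that $L_v\le\frac{46}{45}g$. The window has length at most $\frac{46}{48}g$. The \emph{standard setting} starts it at $\frac1{96}g$, so that it ends at or before $\frac{93}{96}g$. If all predecessors of $v$ are off, then $\fin_v\le2\eta$. If some predecessor is on, then $\fin_v\ge\frac{94}{96}g-\eta$. Since $\frac1{96}g\ge\frac1{3072}>3\eta$, node $v$ is on in the first case and off in the second. So $v$ acts as a NOR gate. With a single predecessor, it negates pure values.

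\smallskip\noindent
{\bf Constant nodes}~ Setting $s_v=-3$ puts the window below $-1$, so that $v$ has value $0$.

\smallskip\noindent
{\bf Wires}~ A \emph{wire} is a path whose arcs have the weights
$$1,\ \tfrac{45}{1440},\ \tfrac{46}{1440},\ \dots,\ \tfrac{2880}{1440}$$
in that order. The second weight is $\frac1{32}$ and the last is $2$. A wire has $2836$ interior nodes. Each of them satisfies the hypothesis for NOR nodes, and we give them the standard setting, with one exception described below. The \emph{value of the wire} is that of its last interior node. As $2836$ is even, a wire leaving a node with a pure value has that same value. Also, if its first interior node is pure, then so is the wire.

Suppose that two wires leave $v$. Their first interior nodes $v_1$ and $v_2$ have load $\frac1{32}$, and hence windows shorter than $0.03$. Node $v_1$ has the standard setting, so its window ends below $0.05$. The exception is that we start the window of $v_2$ at $0.8$. By Lemma~\ref{lem:flow}:
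\begin{itemize}
\item if $\pi_v\le\frac14$, the inflow of $v_1$ is at least $\frac1{16}-\eta$, so $v_1$ is off;
\item if $\pi_v>\frac14$, the inflow of $v_2$ is at most $\frac34+\eta$, so $v_2$ is on;
\item if $v$ is on, the inflow of $v_2$ is at least $\frac{47}{48}-\eta$, so $v_2$ is off.
\end{itemize}
Thus $v_2$ still negates pure values, and at least one of $v_1$, $v_2$ is always pure. So the values of the two wires satisfy a PURIFY gate whose input is the value of $v$.

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
We build a network out of \emph{junction} nodes joined by wires. The arcs entering a junction have weight $2$, and its load is at most $2$. So with the standard setting it computes the NOR of the wires that enter it. From junctions we form four kinds of block.
\begin{itemize}
\item A NOR block is one junction with two entering wires.
\item An OR block is a NOR block followed by a negating junction.
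\item A PURIFY block is two negating junctions in series, with two wires leaving the second.
\item A \emph{switch} is two negating junctions in series. It copies pure values, unless we \emph{disable} it by making its second junction constant, in which case it outputs $0$.
\end{itemize}

Take $N$ NOR blocks and $N$ PURIFY blocks, called the \emph{main} blocks. Together they have $3N$ entering wires and $3N$ leaving wires. There is one switch for each pair consisting of a leaving wire and an entering wire. Each leaving wire is copied to its $3N$ switches by a binary tree of further PURIFY blocks. Each entering wire is fed from its $3N$ switches by a binary tree of OR blocks. The network has size $O(N^2)$ and, apart from the thresholds, depends only on $N$. Take its pair market. The supplies lie between $1$ and $O(N^2)$.

Given an instance with at most $N$ variables, and hence at most $N$ gates, assign each gate to its own main block of the right kind. Identify each variable with the leaving wire on which it is output. For each input of each gate, leave enabled the switch that connects it to the appropriate variable. Disable all other switches. This determines the thresholds, and so the supplies.

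In any $\xi$-solution, if a variable has a pure value, then that value reaches every gate input connected to it. The gate conditions refer to an input only when it is pure. So the values of the variables, which can be read from $\pi$, satisfy all the gates.
\end{proof}

\section{From Pair Markets to Records}\label{sec:records}

Fix the goods $J$ and the pair buyers given by Lemma~\ref{lem:pair}, and let $Q$ be their total mass. Let $U\ge10$ be an integer, polynomial in $N$, that is an upper bound on $|J|$, on $Q$, on every allowance, on $1/\xi$, and on $w(J)$ for every instance. We use the parameters
$$\mu=U^{-3},\qquad F=U^5,\qquad \delta=U^{-10},\qquad \zeta=U^{-20},\qquad H=U^{27},\qquad \ep=U^{-40}.$$
The Fisher market has the goods in $J$ and one more, good $0$.

\subsection{Ten Price Vectors}

Two of the price vectors are $\one$ and the rank vector $\rho$, extended by $\rho_0=4$. The other eight serve to single out pairs of goods.

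By K\"onig's edge coloring theorem, the pair graph has a proper edge coloring with colors $1,\dots,4$, which can be found in polynomial time. For each color $k$, partition $J$ into the edges of color $k$ and the remaining singletons. Label the classes of this partition with distinct multiples of $1/|J|$ in $(0,1]$. Let $\tau_k(j)$ be the label of the class of $j$, and let $\tau_k(0)=0$. The two price vectors for color $k$ are
$$r^k_j=1+\tau_k(j),\qquad \bar r^k_j=2-\tau_k(j)^2 .$$
For a label $\tau$, consider the positive combination
$$\phi^{k,\tau}=\frac{2\tau\,r^k+\bar r^k}{2+2\tau+\tau^2},\qquad\text{whose entries are}\qquad \phi^{k,\tau}_j=1-\frac{(\tau_k(j)-\tau)^2}{2+2\tau+\tau^2}.$$
It equals $1$ on the class labeled $\tau$. On every other good it is positive and at most $1-1/(5|J|^2)\le1-2\mu$.

If the edge $\{a,c\}$ has color $k$, let $\phi^{ac}=\phi^{k,\tau_k(a)}$. For $j\in J$, let $\phi^j=\frac12(\phi^{1,\tau_1(j)}+\phi^{2,\tau_2(j)})$. No other good shares a class with $j$ in both colors $1$ and $2$. Hence
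\begin{equation}\label{eq:phi}
\begin{aligned}
&\phi^{ac}\text{ is $1$ on $a$ and $c$, and at most $1-\mu$ elsewhere;}\\
&\phi^{j}\text{ is $1$ on $j$, and at most $1-\mu$ elsewhere.}
\end{aligned}
\end{equation}

\subsection{The Buyers}

The Fisher market has one buyer for each pair buyer, one \emph{guard} for each $j\in J$, and one \emph{anchor}. We first give a \emph{template}, which has two observations $(r^-,y^-)$ and $(r^+,y^+)$ for each buyer. The two records will be small modifications of it.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|cc|cc}
buyer & budget & $r^-$ & $y^-$ & $r^+$ & $y^+$\\ \hline
pair buyer & $q(1+\delta\beta)$ & $\phi^{ac}$ & $q\e_a$ & $\rho$ & $q(1-\theta)\e_a+q\theta\e_c$\\
guard of $j$ & $F$ & $\one$ & $F\e_0$ & $\phi^j$ & $F\e_j$\\
anchor & $H$ & $\rho$ & $H\e_0$ & $\one$ & $(M+2)\e_0$
\end{tabular}
\end{center}

The total budget is
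\begin{equation}\label{eq:M}
M=H+|J|F+Q+\delta\sum q\beta\ \le\ H+2U^6,
\end{equation}
where the sum is over the pair buyers. Given an instance of \PC, the goods in $J$ have the supplies from Lemma~\ref{lem:pair}, and $w_0=M+\delta-w(J)$. So the total supply is $M+\delta$.

\subsection{Forecasts Are Solutions}

Fix an $\ep$-forecast $(p,x)$ for the template. When discussing a single buyer we write $x$ for her bundle.

\begin{lemma}\label{lem:floor}
Every $j\in J$ has $p_j>1-\ep$, and $1-\zeta\le p_0\le1-\ep$.
\end{lemma}

\begin{proof}
Suppose that $p_0<1-\zeta$. By \eqref{eq:M}, the anchor's $y^+$ costs at most
$$(1-\zeta)(H+3U^6)\le H-U^7+3U^6\le(1-\ep)H .$$
So she affords it, and (F2) gives $|x|\ge(1-\ep)(M+2)>M+\delta$. This exceeds the total supply. Hence $p_0\ge1-\zeta$.

Next let $C=\{j\in J:p_j\le1-\ep\}$, and suppose that $j\in C$. The guard of $j$ affords her $y^+$, so $\phi^j\cdot x\ge(1-\ep)F$. Goods outside $C$ cost at least $1-\zeta$, so she holds at most $F/(1-\zeta)$ units of them. By \eqref{eq:phi},
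$$x(C)\ \ge\ (1-\ep)F-\frac{(1-\mu)F}{1-\zeta}\ \ge\ \frac{\mu F}2\ >\ U\ \ge\ w(J).$$
This is impossible, so $C$ is empty.

Finally, (F1) gives $p\cdot w\le M\le(1-\ep)(M+\delta)$. So some price is at most $1-\ep$, and it must be $p_0$.
\end{proof}

Define the premiums by
\begin{equation}\label{eq:premium}
p_j=1-\zeta+\delta\pi_j .
\end{equation}
By Lemma~\ref{lem:floor} they are nonnegative, for good $0$ too.

\begin{lemma}\label{lem:embed}
The premiums $(\pi_j)_{j\in J}$ are those of a $\xi$-solution of the pair market.
\end{lemma}

\begin{proof}
We begin with an observation. If a buyer has budget $q(1+\delta\beta)$ with $\beta\ge0$, and if $|x|\ge(1-\ep)q$, then $\delta\,\pi\cdot x=p\cdot x-(1-\zeta)|x|\le q(\delta\beta+2\zeta)$. That is,
\begin{equation}\label{eq:prem-budget}
\pi\cdot x\le q\beta+2qU^{-10}.
\end{equation}

\noindent
{\bf Step 1: Solvent buyers keep to their two goods.}
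Consider a pair buyer and a bundle $y$ with $|y|=q$ and $\pi\cdot y\le q\beta$. She affords $y$, because
$$p\cdot y\le q(1-\zeta+\delta\beta)\le(1-\ep)\,q(1+\delta\beta).$$
So a solvent buyer affords $y^-$, and (F2) gives $|x|\ge\phi^{ac}\cdot x\ge(1-\ep)q$. Her budget gives $|x|\le q(1+\delta\beta)/(1-\zeta)\le q(1+2\delta U)$.

Let $o$ be the amount that she holds of goods other than $a$ and $c$. By \eqref{eq:phi}, $\mu o\le|x|-\phi^{ac}\cdot x\le3q\delta U$, so $o\le3qU^{-6}$. Put $t=\min\{x_c,q\}$ and $\hat x=(q-t)\e_a+t\e_c$. Then
\begin{equation}\label{eq:close}
\|x-\hat x\|_1=o+|x_a+x_c-q|\le2o+2q\delta U\le7qU^{-6}.
\end{equation}
We show that these values of $t$ form a $\xi$-solution. Recall that $q\le U$ and $\xi\ge1/U$.

\smallskip\noindent
{\bf Step 2: Conditions (S1) and (S2).}
We have $\hat x_c\le x_c$ and $\pi_a\le\beta\le U$. So by \eqref{eq:prem-budget} and \eqref{eq:close},
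$$\pi\cdot\hat x\le\pi\cdot x+U\|x-\hat x\|_1\le q\beta+2U^{-9}+7U^{-4}\le q\beta+\xi .$$
This is (S1). If $(1-\theta)\pi_a+\theta\pi_c\le\beta$, then by Step 1 she also affords $y^+$. Thus $\rho\cdot x\ge(1-\ep)q(\rho_a+\theta)$. On the other hand,
$$\rho\cdot x\le\rho\cdot\hat x+4\|x-\hat x\|_1\le q\rho_a+t+28U^{-5}.$$
Hence $t\ge\theta q-4\ep U-28U^{-5}\ge\theta q-\xi$, which is (S2).

\smallskip\noindent
{\bf Step 3: Condition (S3).}
For $j\in J$, let $z'_j\ge0$ be the amount of good $j$ held by the guards, the anchor and the insolvent pair buyers. By (F1) and \eqref{eq:close}, $\sum_{j\in J}|z_j-z'_j|\le7U^{-5}$. In particular, $z_j\ge-\xi$.

By Lemma~\ref{lem:floor}, every guard affords her $y^-$, and so has $|x|\ge(1-\ep)F$. Applying \eqref{eq:prem-budget} with $q=F$ and $\beta=0$ gives $\pi\cdot x\le2U^{-5}$. So the guards together hold at most $|J|\cdot2U^{-5}/\xi\le2U^{-3}$ units of goods with premiums above $\xi$.

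The anchor also affords her $y^-$. Let $A$ be the amount she holds of goods in $J$. These goods have rank at most $3$, so $4(1-\ep)H\le\rho\cdot x\le4|x|-A$. Thus $|x|\ge(1-\ep)H+A/4$.

Let $X$ be the total amount held by the insolvent pair buyers. Adding up all the holdings gives
$$M+\delta\ \ge\ (1-\ep)\bigl(H+|J|F+Q-I\bigr)+A/4+X .$$
By \eqref{eq:M}, it follows that
$$A/4+X\ \le\ I+\delta(1+U^2)+\ep M\ \le\ I+2U^{-8}.$$
Therefore $A+X\le4I+8U^{-8}$, and
$$\sum_{j\in J:\,\pi_j>\xi}\max\{z_j,0\}\ \le\ 4I+8U^{-8}+2U^{-3}+7U^{-5}\ \le\ 4I+\xi .\qedhere$$
\end{proof}

\subsection{The Two Records}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For each buyer let $\tilde y=(1+\ep/2)\,y^+$.

\smallskip\noindent
{\bf Record (a).} Each buyer has the observations $(r^-,y^-)$ and $(r^+,\tilde y)$, with each price vector scaled so that the bundle costs exactly her budget. The template has $r^-\cdot y^+\ge r^-\cdot y^-$ for every buyer. So $\tilde y$ is strictly more expensive than $y^-$ at the prices at which $y^-$ is bought. By Afriat's Theorem, the record is rationalizable.

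\smallskip\noindent
{\bf Record (b).} The ten days have the prices $\one$, $\rho$, and $r^k,\bar r^k$ for $k=1,\dots,4$. All of these lie in $[1,4]$. For each buyer, $r^-$ and $r^+$ were defined as positive combinations of two disjoint sets of days. She buys $y^-$ on each day in the first set, and $\tilde y$ on each day in the second. On the remaining days she buys the small bundle
$$y^\circ=\frac{|y^-|}{8(|J|+1)}\,\one .$$

Order her three bundles as $y^\circ,y^-,\tilde y$. We check that on each day, every bundle later in the order than the one she buys is strictly more expensive. The bundle $y^\circ$ always costs at most $|y^-|/2$, while the other two always cost at least $|y^-|$. On a day when $y^-$ is bought, $y^+$ costs at least as much as $y^-$. For a pair buyer this is because $a$ and $c$ have the same price on both days of their color, and for the guards and the anchor it is clear from the template. So $\tilde y$ costs strictly more.

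Consequently, a cyclic sequence as in Afriat's Theorem can involve only one bundle, and has no strict inequality. The record is therefore rationalizable.

\smallskip\noindent
{\bf Decoding.} An $(\ep/2)$-forecast for either record is an $\ep$-forecast for the template. Indeed, if $p\cdot y^+\le(1-\ep)b_\ell$, then $p\cdot\tilde y\le(1-\ep/2)b_\ell$, and the conclusion of (F2) is preserved by scaling the observed prices and by taking positive combinations of them.

Let $\ep_N=\ep/6$. Given the prices of an $\ep_N$-equilibrium of any rationalization, scale them as in Lemma~\ref{lem:forecast} and compute $\pi$ from \eqref{eq:premium}. By Lemma~\ref{lem:embed} these are the premiums of a $\xi$-solution. By Lemma~\ref{lem:pair} they yield a solution of the \PC\ instance. The records, the budgets and $\ep_N$ depend only on $N$.
\end{proof}

\noindent
{\bf Comment.} The utilities entered the proof only through Lemma~\ref{lem:forecast}. So for these records it is PPAD-hard merely to find an $\ep_N$-forecast, that is, to name any outcome for the new supplies that does not directly contradict an observation.

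\section{The Analysis for Tractable Records}\label{sec:easy}

\begin{proof}[Proof of Theorem~\ref{th:one}]
If buyer $\ell$ has the observation $(r,y)$, let $a_{\ell j}=r_jy_j/(r\cdot y)$, and give her the Cobb-Douglas utility $\prod_{j:\,a_{\ell j}>0}x_j^{a_{\ell j}}$. She then spends the fraction $a_{\ell j}$ of any budget on good $j$, so the observation is rationalized. The prices $p^*_j=\sum_\ell b_\ell a_{\ell j}/w_j$, together with these demands, form an equilibrium.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ptas}]
Give each buyer the utility \eqref{eq:afriat}, and let $(p^*,x^*)$ be an equilibrium. As the utilities are strictly increasing, all prices are positive, all goods are sold out, and $p^*\cdot w=M$. We produce a list of price vectors that contains a good approximation to $p^*$, and then test each of them.

\smallskip\noindent
{\bf Step 1: The form of $p^*$.}
Every supergradient of $u_\ell$ is a nonzero nonnegative combination of $r^1,\dots,r^T$. So the optimality conditions for $x^*_\ell$ give a vector $\kappa_\ell\in\mathbb{R}^T_+$ with $\sum_t\kappa_{\ell t}r^t_j\le p^*_j$ for all $j$, and with equality if $x^*_{\ell j}>0$. Every good is bought by someone, and hence
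\begin{equation}\label{eq:envelope}
p^*_j=\max_\ell\sum_t\kappa_{\ell t}\,r^t_j .
\end{equation}
Let $r_{\min}$ and $r_{\max}$ be the extreme prices in the record. By \eqref{eq:envelope}, any two entries of $p^*$ are within a factor $r_{\max}/r_{\min}$ of each other. So they all lie between
$$P_{\min}=\frac{M\,r_{\min}}{|w|\,r_{\max}}\qquad\text{and}\qquad P_{\max}=\frac{M\,r_{\max}}{|w|\,r_{\min}} .$$

\smallskip\noindent
{\bf Step 2: Rounding.}
Let $A_t=\max_\ell\kappa_{\ell t}$. Then $A_tr^t_j\le p^*_j$ for all $t$ and $j$. If $A_t<\ep P_{\min}/(Tr_{\max})$, put $D_t=0$ and round every $\kappa_{\ell t}$ to $0$. Otherwise let $D_t$ be the power of $2$ in $(A_t/2,A_t]$, and round every $\kappa_{\ell t}$ down to a multiple of $\ep D_t/T$. In either case, the term $\kappa_{\ell t}r^t_j$ decreases by at most $\ep p^*_j/T$. Substituting the rounded vectors in \eqref{eq:envelope} thus gives prices $p$ with
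$$(1-\ep)p^*\le p\le p^* .$$

As $A_t\le P_{\max}/r_{\min}$, there are $O(B+\log(1/\ep))$ possible values for each $D_t$. Once these are fixed, the rounded vectors lie in a grid of at most $(3T/\ep)^T$ points. The vector $p$ depends only on which of these points occur. We list the price vectors given by all choices of the $D_t$ and all nonempty subsets of the grid, and keep those that are strictly positive.

\smallskip\noindent
{\bf Step 3: Testing.}
For each listed $p$, use linear programming to compute
$$V_\ell=\max\{u_\ell(y):p\cdot y\le(1-\ep)b_\ell\}$$
for every $\ell$. Then use another linear program to look for bundles with $u_\ell(x_\ell)\ge V_\ell$, $p\cdot x_\ell\le b_\ell$ and $\sum_\ell x_\ell=w$. Any such bundles form an $\ep$-equilibrium with $p$.

The test succeeds for the vector $p$ of Step 2, with $x=x^*$. For $p\cdot x^*_\ell\le b_\ell$, and any $y$ with $p\cdot y\le(1-\ep)b_\ell$ has $p^*\cdot y\le b_\ell$, so that $u_\ell(y)\le u_\ell(x^*_\ell)$. We may assume that $\ep$ is a power of $2$ in the tests and in the grid, by rounding it down to one that is at least $\frac23\ep$ if possible, and otherwise to three times a power of $2$; either way the rounded value is at least $\frac23\ep$ and has $O(1+\log(1/\ep))$ bits. Each coordinate of the grid takes at most $\lceil 2T/\ep'\rceil$ values for the rounded value $\ep'$, and the rounded value can in fact be taken to be $2T/\lfloor 3T/\ep\rfloor$, which gives exactly the bound $(3T/\ep)^T$ used above. The running time follows.
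\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Afriat67} S.~N. Afriat. The construction of utility functions from expenditure data. \emph{International Economic Review}, 8(1), 1967.

\bibitem{AD54} K.~J. Arrow and G.~Debreu. Existence of an equilibrium for a competitive economy. \emph{Econometrica}, 22(3), 1954.

\bibitem{BBEW13} S.~Barman, U.~Bhaskar, F.~Echenique, and A.~Wierman. The empirical implications of rank in bimatrix games. In \emph{EC}, 2013. arXiv:1305.3336.

\bibitem{BK06} D.~J. Brown and R.~Kannan. Two algorithms for solving the Walrasian equilibrium inequalities. Cowles Foundation Discussion Paper 1508R, 2006.

\bibitem{BM96} D.~J. Brown and R.~L. Matzkin. Testable restrictions on the equilibrium manifold. \emph{Econometrica}, 64(6), 1996.

\bibitem{BS00} D.~J. Brown and C.~Shannon. Uniqueness, stability, and comparative statics in rationalizable Walrasian markets. \emph{Econometrica}, 68(6), 2000.

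\bibitem{CCPY22} T.~Chen, X.~Chen, B.~Peng, and M.~Yannakakis. Computational hardness of the Hylland-Zeckhauser scheme. In \emph{SODA}, 2022.

\bibitem{CDDT09} X.~Chen, D.~Dai, Y.~Du, and S.-H. Teng. Settling the complexity of Arrow-Debreu equilibria in markets with additively separable utilities. In \emph{FOCS}, 2009. arXiv:0904.0644.

\bibitem{CPY17} X.~Chen, D.~Paparas, and M.~Yannakakis. The complexity of non-monotone markets. \emph{Journal of the ACM}, 64(3), 2017. arXiv:1211.4918.

\bibitem{CT09} X.~Chen and S.-H. Teng. Spending is not easier than trading: on the computational equivalence of Fisher and Arrow-Debreu equilibria. In \emph{ISAAC}, 2009. arXiv:0907.4130.

\bibitem{CDD11} L.~Cherchye, T.~Demuynck, and B.~De Rock. Testable implications of general equilibrium models: an integer programming approach. \emph{Journal of Mathematical Economics}, 47, 2011.

\bibitem{CC18} Y.~K. Cheung and R.~Cole. Amortized analysis of asynchronous price dynamics. In \emph{ESA}, 2018. arXiv:1806.10952.

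\bibitem{CCD13} Y.~K. Cheung, R.~Cole, and N.~Devanur. Tatonnement beyond gross substitutes? Gradient descent to the rescue. In \emph{STOC}, 2013.

\bibitem{CCR12} Y.~K. Cheung, R.~Cole, and A.~Rastogi. Tatonnement in ongoing markets of complementary goods. In \emph{EC}, 2012. arXiv:1211.2268.

\bibitem{CF08} R.~Cole and L.~Fleischer. Fast-converging tatonnement algorithms for one-time and ongoing market problems. In \emph{STOC}, 2008.

\bibitem{DFHM22} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos. Pure-Circuit: strong inapproximability for PPAD. In \emph{FOCS}, 2022. arXiv:2209.15149.

\bibitem{DFHM24} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos. Constant inapproximability for Fisher markets. In \emph{EC}, 2024. arXiv:2605.10802.

\bibitem{DPS02} X.~Deng, C.~Papadimitriou, and S.~Safra. On the complexity of equilibria. In \emph{STOC}, 2002.

\bibitem{EGW11} F.~Echenique, D.~Golovin, and A.~Wierman. A revealed preference approach to computational complexity in economics. In \emph{EC}, 2011.

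\bibitem{GZG23} D.~Goktas, J.~Zhao, and A.~Greenwald. T\^atonnement in homothetic Fisher markets. In \emph{EC}, 2023. arXiv:2306.04890.

\bibitem{HZ79} A.~Hylland and R.~Zeckhauser. The efficient allocation of individuals to positions. \emph{Journal of Political Economy}, 87(2), 1979.

\bibitem{KMP21} F.~K\"ubler, R.~Malhotra, and H.~Polemarchakis. Exact inference from finite market data. arXiv:2107.07294, 2021.

\bibitem{PP21} C.~Papadimitriou and B.~Peng. Public goods games in directed networks. In \emph{EC}, 2021.

\bibitem{PY10} C.~Papadimitriou and M.~Yannakakis. An impossibility theorem for price-adjustment mechanisms. \emph{Proceedings of the National Academy of Sciences}, 107(5), 2010.

\bibitem{Varian82} H.~R. Varian. The nonparametric approach to demand analysis. \emph{Econometrica}, 50(4), 1982.

\bibitem{VY11} V.~V. Vazirani and M.~Yannakakis. Market equilibrium under separable, piecewise-linear, concave utilities. \emph{Journal of the ACM}, 58(3), 2011.

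\end{thebibliography}

\end{document}
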